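# A Short Proof of Asymptotic Normality for Kernel Regression with Spatial Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Robinson (2011) obtained a central limit theorem for the Nadaraya-Watson estimate from a spatial triangular array. The disturbances are scaled values of a linear process, possibly long-range dependent, that is independent of the regressors. We give a short, self-contained proof which treats the three cases of this theorem together. It requires an undersmoothing bandwidth, uniformly square-integrable innovations, two bounds on the weights of the linear process, and local regularity and dependence conditions on the regressor densities. All our conditions follow from Robinson's, with one ratio taken in modulus as he interprets it, and several of his conditions turn out to be unnecessary. After the kernel tails have been absorbed into the bias, the proof consists of Lindeberg's inequality, a third moment bound and a variance bound.

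*JEL Classifications:* C13; C14; C21

*Keywords:* Kernel regression; Spatial data; Linear process; Long range dependence; Central limit theorem.

# 1 Introduction

Observations collected over space are rarely independent or identically distributed, and they come in no natural order. Limit theory for nonparametric regression with such data therefore cannot rely on stationarity, or on a filtration supplied by time.

For time series with long memory errors, the limit distribution of the Nadaraya-Watson estimate depends on the bandwidth. Small bandwidths give the same limit as under independence, large ones give a limit governed by the dependence, and on the boundary the two are added. This was shown for independent regressors by Csörgő and Mielniczuk (1999, 2000), and for dependent ones by Mielniczuk and Wu (2004); see also Kulik and Lorek (2011). Robinson (2011, Theorem 4), the main result of that paper, established the three cases for heterogeneous spatial arrays. He took the disturbances to be linear in independent innovations, and restricted dependence in the regressors through their joint densities. Lee and Robinson (2016) studied series estimates in a related setting.

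Robinson's proof, the only one we know in this generality, rests on seven lemmas. It truncates the linear process, standardizes by a random matrix square root, and applies a martingale central limit theorem. The fluctuation of the conditional variance is expanded into seven kinds of term, a fourth moment into four more, and these are compared with the norming case by case.

The present paper proves the theorem, under weaker conditions, by a much shorter argument. Three observations make this possible. First, the kernel tails are no larger than the bias, so they can be discarded at the outset. The remaining kernel weights obey a single moment rule: with bandwidth $h$ and regressor dimension $d$, each repeated index costs a factor $h^{-d}$. Second, one norming $M$ serves all three cases, and $h^{-d}=o(M)$. Third, the diagonal and off-diagonal parts of the conditional variance can be treated separately. The first is an average of kernel weights, and the second is controlled by one application of the Cauchy-Schwarz inequality. As a result, the normal approximation needs no case distinctions and no nonsingularity. The three cases appear only when the limiting variance is evaluated.

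The separation of noise from bias, the conditioning on the regressors, and the density-based measures of dependence are Robinson's. Applying Lindeberg's theorem directly to the innovations of a linear process goes back to Ibragimov (1962); see also Peligrad and Utev (1997) and Abadir, Distaso, Giraitis and Koul (2014). Our Lemma 2 is the classical characteristic function estimate (Billingsley, 1995, Section 27), used in a similar way by Mallik and Woodroofe (2010). Sorting pairs by their overlap is Hoeffding's (1948) device for $U$-statistics, and the kernel limits (4.7) are a uniform version of Bochner's lemma (see Parzen, 1962).

Sections 2 and 3 set out the model and the estimate. Section 4 proves a unified central limit theorem, using three lemmas from the Appendix, and deduces Robinson's theorem from it. Section 5 comments on the conditions. References to Robinson's assumptions and formulas follow the numbering of the working paper version.

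# 2 Regression with spatially dependent disturbances

For each $n$ we observe scalars $Y_i$ and $d\times1$ vectors $X_i$ satisfying

$$Y_i=g(X_i)+\sigma_i(X_i)V_i,\qquad V_i=\sum_{k=1}^\infty a_{ik}\varepsilon_k,\qquad \sum_{k=1}^\infty a_{ik}^2=1,\qquad 1\le i\le n. \tag{2.1}$$

The $a_{ik}$ are nonstochastic, and $\sigma_i\ge0$ is the conditional standard deviation. The $\varepsilon_k$ are independent, have mean zero and variance one, and are independent of $X=(X_1,\dots,X_n)$. Everything in (2.1) except $g$ may depend on $n$.

We write $f_i$, $f_{ij}$, and so on, for the densities of $X_i$, $(X_i,X_j)$, and so on, and put

$$\mu_i(u)=\sigma_i^2(u)f_i(u),\qquad \nu_{ij}(u,v)=\sigma_i(u)\sigma_j(v)f_{ij}(u,v).$$

A primed sum is over distinct indices in $\{1,\dots,n\}$. Limits are as $n\to\infty$, and bounds are asserted for large $n$. The generic constant $C$ depends neither on $n$ nor on the indices.

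Dependence in the disturbances is measured by

$$\gamma_{ij}=E(V_iV_j)=\sum_k a_{ik}a_{jk},\qquad A_k=\sum_{i=1}^n|a_{ik}|,\qquad A=\sup_kA_k,\qquad \Gamma=\sum_kA_k^2 .$$

Clearly $|\gamma_{ij}|\le\gamma_{ii}=1$. Also $\sum_j|\gamma_{ij}|\le\sum_k|a_{ik}|A_k$. Summing this over $i$, or applying the Cauchy-Schwarz inequality to it, gives

$$\sum_{i,j}|\gamma_{ij}|\le\Gamma,\qquad \max_i\sum_j|\gamma_{ij}|\le\Gamma^{1/2}. \tag{2.2}$$

# 3 Kernel estimate and its norming

Given a kernel $K$ and a bandwidth $h=h_n>0$, the Nadaraya-Watson estimate is $\hat g(x)=\hat v(x)/\hat f(x)$, where

$$\hat f(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \hat v(x)=\frac1{nh^d}\sum_{i=1}^nY_iK\Big(\frac{x-X_i}h\Big). \tag{3.1}$$

It may be defined arbitrarily when $\hat f(x)=0$. Fix distinct points $x_1,\dots,x_p$. Let $G$ and $\hat G$ be the vectors with elements $g(x_l)$ and $\hat g(x_l)$, and let $\kappa=\int K^2$.

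The variance of $\hat g(x)$ has two sources, whose orders are

$$s=\frac1{nh^d},\qquad t=\frac1{n^2}\Big|{\sum_{i,j}}'\gamma_{ij}\Big|. \tag{3.2}$$

We norm by their sum, writing

$$w=s+t,\qquad M=nw^{1/2}. \tag{3.3}$$

# 4 Asymptotic normality of the kernel estimate

The following conditions are to hold for some disjoint open balls $B_1,\dots,B_p$, of fixed radius $\eta>0$, centred at $x_1,\dots,x_p$. Let $B$ be their union.

**Assumption C1:** *For some $\theta\in(0,1]$ and $\xi>d+\theta$,*

$$\int K=1,\qquad |K(u)|\le C(1+\|u\|)^{-\xi},\qquad |g(u)-g(x_l)|\le C\|u-x_l\|^\theta\ \text{ on }B_l .$$

*Also $n^{-1}\sum_iE|Y_i|\le C$.*

**Assumption C2:** *$h+s\to0$ and $h^{2\theta}=o(w)$.*

**Assumption C3:** *$\delta(D)=\sup_{n,k}E\{\varepsilon_k^2\,1(|\varepsilon_k|>D)\}\to0$ as $D\to\infty$.*

**Assumption C4:** *$\Gamma=O(n+n^2t)$ and $A=o(M)$.*

**Assumption C5:** *For $r\le4$, any $r$ of the $X_i$ with distinct indices have a joint density bounded by $C$ on $B^r$. Also $\sigma_i\le C$ on $B$, and whenever $u_n\to x_l$ and $v_n\to x_m$,*

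$$\max_{i\ne j}\big\{|f_i(u_n)-f_i(x_l)|+|\sigma_i(u_n)-\sigma_i(x_l)|+|f_{ij}(u_n,v_n)-f_{ij}(x_l,x_m)|\big\}\to0 .$$

For distinct indices define

$$\rho_{ij}=\sup_{u,v\in B}|f_{ij}(u,v)-f_i(u)f_j(v)|,\qquad \rho_{iji'j'}=\sup_{u,v\in B^2}|f_{iji'j'}(u,v)-f_{ij}(u)f_{i'j'}(v)| .$$

**Assumption C6:** *$\sum'\rho_{ij}=o(n^2)$ and $\sum'|\gamma_{ij}\gamma_{i'j'}|\rho_{iji'j'}=o(M^4)$.*

**Assumption C7:** *$t/w\to\alpha\in[0,1]$, and for $l,m=1,\dots,p$,*

$$\frac1n\sum_if_i(x_l)\to\phi_l>0,\qquad \frac1n\sum_i\mu_i(x_l)\to\lambda_l\ \text{ if }\alpha<1,\qquad \frac{\sum'\gamma_{ij}\nu_{ij}(x_l,x_m)}{\sum'\gamma_{ij}}\to\psi_{lm}\ \text{ if }\alpha>0 .$$

Put $\Phi=\mathrm{diag}(\phi_l)$, $\Lambda=\mathrm{diag}(\lambda_l)$, $\Psi=(\psi_{lm})$ and

$$\Sigma=(1-\alpha)\kappa\Lambda+\alpha\Psi,$$

where a term with coefficient zero is omitted.

Since $nh^{-d}=n^2s$ and $h^{-d}/M=s/w^{1/2}\le s^{1/2}$, Assumptions C2 and C4 give

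$$nh^{-d}+\Gamma=O(M^2),\qquad h^{-d}+A=o(M). \tag{4.1}$$

We call an array $\zeta_i=L_i(X_i)$, $1\le i\le n$, *local* if the nonstochastic functions $L_i=L_{in}$ satisfy

$$L_i=0\ \text{ outside }B,\qquad |L_i|\le Ch^{-d},\qquad \int|L_i|\le C. \tag{4.2}$$

The Appendix shows that, for any local array, $n^{-1}\sum_i\zeta_i$ is close to its mean (Lemma 1) and $M^{-1}\sum_i\zeta_iV_i$ is close to normal (Lemma 3).

**Theorem 1:** *In the model (2.1), let Assumptions C1-C7 hold. Then*

$$w^{-1/2}(\hat G-G)\to_d\mathcal N(0,\Phi^{-1}\Sigma\Phi^{-1}), \tag{4.3}$$

*whether or not $\Sigma$ is singular.*

**Proof:** We first remove the kernel tails and the bias. Put

$$H_l(u)=h^{-d}K\Big(\frac{x_l-u}h\Big)1(u\in B_l).$$

By C1, the array $H_l(X_i)$ is local, and outside $B_l$ we have $h^{-d}|K((x_l-u)/h)|\le Ch^{\xi-d}\le Ch^\theta$. Hence

$$\hat f(x_l)=\frac1n\sum_iH_l(X_i)+O(h^\theta), \tag{4.4}$$

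$$\hat v(x_l)-g(x_l)\hat f(x_l)=\frac1n\sum_iH_l(X_i)\sigma_i(X_i)V_i+R_l . \tag{4.5}$$

The remainder $R_l$ consists of the terms with $X_i\notin B_l$, together with $n^{-1}\sum_iH_l(X_i)\{g(X_i)-g(x_l)\}$. By C1, C5 and C2,

$$E|R_l|\le \frac{Ch^\theta}n\sum_iE|Y_i-g(x_l)|+Ch^\theta\int|K(v)|\,\|v\|^\theta dv=O(h^\theta)=o(w^{1/2}). \tag{4.6}$$

Next, uniformly in $i\ne j$,

$$\begin{aligned}
E\,H_l(X_i)&=f_i(x_l)+o(1),\\
h^dE\{H_l^2(X_i)\sigma_i^2(X_i)\}&=\kappa\mu_i(x_l)+o(1),\\
E\{H_l(X_i)\sigma_i(X_i)H_m(X_j)\sigma_j(X_j)\}&=\nu_{ij}(x_l,x_m)+o(1).
\end{aligned} \tag{4.7}$$

Indeed, the error in the first line is at most

$$\int|K(v)|\max_i\big|f_i(x_l-hv)1(h\|v\|<\eta)-f_i(x_l)\big|\,dv .$$

By C5 the maximum is bounded and tends to zero for each $v$, so dominated convergence applies. The other two lines follow on replacing $K$ and $f_i$ by $K^2$ and $\mu_i$, and by $K(v)K(v')$ and $\nu_{ij}$.

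From (4.4), (4.7), Lemma 1 and C7,

$$\hat f(x_l)\to_p\phi_l>0. \tag{4.8}$$

Now fix $\tau\in\mathbb R^p$, and put

$$\zeta_i=\sigma_i(X_i)\sum_l\tau_lH_l(X_i),\qquad S=\frac1M\sum_i\zeta_iV_i .$$

This array is local, and $H_lH_m=0$ for $l\ne m$. By (4.7), and because $\sum'|\gamma_{ij}|\le\Gamma=O(M^2)$,

$$ES^2=\frac sw\,\kappa\sum_l\tau_l^2\,\frac1n\sum_i\mu_i(x_l)+\sum_{l,m}\tau_l\tau_m\frac1{M^2}{\sum_{i,j}}'\gamma_{ij}\nu_{ij}(x_l,x_m)+o(1). \tag{4.9}$$

The first term tends to $(1-\alpha)\kappa\tau'\Lambda\tau$, or to zero if $\alpha=1$, the $\mu_i(x_l)$ being bounded. If $\alpha=0$, the second term is $O(\Gamma/M^2)=O(h^d+t/w)=o(1)$ by C4.

If $\alpha>0$, then $|\sum'\gamma_{ij}|/n=h^{-d}t/s\to\infty$, whereas $\sum'\gamma_{ij}=\mathrm{Var}(\sum_iV_i)-n\ge-n$. So $\sum'\gamma_{ij}$ is eventually positive, $M^{-2}\sum'\gamma_{ij}=t/w\to\alpha$, and the second term tends to $\alpha\tau'\Psi\tau$.

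Thus $ES^2\to\tau'\Sigma\tau$, and Lemma 3 gives $Ee^{\mathrm iS}\to e^{-\tau'\Sigma\tau/2}$ for every $\tau$. By Lévy's continuity theorem, (4.5) and (4.6), the vector with elements $w^{-1/2}\{\hat v(x_l)-g(x_l)\hat f(x_l)\}$ converges in distribution to $\mathcal N(0,\Sigma)$. Division by $\hat f(x_l)$, using (4.8) and Slutsky's theorem, completes the proof. $\square$

We now deduce Robinson's theorem. His Assumption B11 bounds the ratio of $\sum_k\sum'|a_{ik}a_{jk}|$ to $\sum'\gamma_{ij}$. He explains it, in point 2 of his Section 6, as saying that removing the signs of the $a_{ik}$ does not slow the decay of $t$. That is,

$$\sum_k{\sum_{i,j}}'|a_{ik}a_{jk}|=O(n^2t), \tag{4.10}$$

and we use it in this sense. Point 3 of Section 5 below shows that the modulus in $t$ is essential here.

**Theorem 2** (Robinson, 2011, Theorem 4)**:** *In the model (2.1), with $\int K=1$, let Robinson's Assumptions A1, A2($\xi$) for $\xi>4d$, A4, A7-A10, B1-B5 and B7-B13 hold at $x_1,\dots,x_p$, with B11 meaning (4.10).*

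(i) *If $t=o(s)$, then $s^{-1/2}(\hat G-G)\to_d\mathcal N(0,\kappa\Phi^{-1}\Lambda\Phi^{-1})$.*

(ii) *If $t\sim\chi s$ with $0<\chi<\infty$, then $s^{-1/2}(\hat G-G)\to_d\mathcal N(0,\Phi^{-1}(\kappa\Lambda+\chi\Psi)\Phi^{-1})$.*

(iii) *If $s=o(t)$, then $t^{-1/2}J(\hat G-G)\to_d\mathcal N(0,J\Phi^{-1}\Psi\Phi^{-1}J')$ for every matrix $J$ formed from rows of $I_p$.*

**Proof:** We check C1-C7, taking $\eta$ smaller than the radii of the finitely many neighbourhoods in Robinson's conditions.

- *C1.* By A1 and A2, $K$ is bounded and $O(\|u\|^{-\xi})$, and $\xi>4d>d+\theta$. The Lipschitz bound is B2. A8 bounds $n^{-1}\sum_iE|g(X_i)|$ and A9 bounds $E\sigma_i^2(X_i)$, so $n^{-1}\sum_iE|Y_i|\le C$.

- *C2 and C3.* A4 says that $h+s\to0$, and B3 that $h^{2\theta}$ is $o(s)$ or $o(t)$, according to the case. C3 is in B4.

- *C4.* By (4.10), $\Gamma=n+\sum_k\sum'|a_{ik}a_{jk}|=O(n+n^2t)$. The first part of B5 is $\sup_k\sum_ia_{ik}^2\le C$, which gives $A^2\le Cn\le Ch^dM^2$.

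- *C5.* B7 bounds the densities, and B9 bounds the $\sigma_i$. B8 gives the stated equicontinuity for $f_i$, $f_{ij}$ and $\sigma_i^2$. It follows for $\sigma_i$ because $|a-b|^2\le|a^2-b^2|$ when $a,b\ge0$.

- *C6.* The first and third parts of B10 give $\sum'\rho_{ij}=o(n^2)$ and $\sum'|\gamma_{ij}\gamma_{i'j'}|\rho_{iji'j'}=o(n^4t^2)$, on adding over the finitely many products of the balls $B_l$. Also $n^4t^2\le M^4$.

- *C7.* The limits are those of B12, and $\phi_l>0$ by A7. In the three cases $\alpha$ equals $0$, $\chi/(1+\chi)$ and $1$.

Finally apply Theorem 1, noting that $w\sim s$, $w\sim(1+\chi)s$ and $w\sim t$, respectively. $\square$

# 5 Discussion

1\. The only probabilistic limit results used above are Lévy's and Slutsky's theorems, and nothing is taken from Robinson's lemmas. Lemma 2 accepts infinite series and zero variances, so neither truncation of the linear process nor random standardization is needed. Three short steps replace his longest calculations. The bound (4.6) disposes of the kernel tails once, so they do not recur in each moment. The bound (A.4) replaces the fourth moment of his Lemma 11, and (A.6) replaces the seven-way expansion of his Lemma 10.

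2\. Several of Robinson's conditions were not used. These include evenness of $K$, the fourth moment of $\sigma_i(X_i)$ in B9, the three-point dependence condition in B10, the covariance condition in A10 and the rank condition B13. Nor did we use B6, which is assumed in his Lemma 10 though not listed in his theorem. The tail exponent need only exceed $d+\theta$, rather than $4d$. Either part of B5 suffices without the other: the second part is $A^2/\Gamma\to0$, which also gives $A=o(M)$.

3\. If B11 were read as an upper bound on the signed ratio, it would hold trivially whenever $\sum'\gamma_{ij}<0$. This makes no difference in cases (ii) and (iii), but case (i) would be false.

To see this, take $d=p=1$, $g=0$, $h=n^{-1/2}$ and a Gaussian kernel. Let the $X_i$ and $\varepsilon_k$ be independent standard normal variables. For even $m\sim n^{3/4}$ put

$$\sigma_i\equiv2+(-1)^i,\qquad V_i=(-1)^im^{-1/2}(\varepsilon_i+\dots+\varepsilon_{i+m-1}).$$

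Then $\mathrm{Var}(\sum_iV_i)\le2$, so $\sum'\gamma_{ij}\sim-n$ and $t=o(s)$. The other conditions relevant to case (i) hold. However, $\hat v(x)$ differs by $O_p(s^{1/2})$ from $E\{\hat f(x)\}\,n^{-1}\sum_i\sigma_iV_i$. The latter is normal with variance of exact order $m/n\sim n^{-1/4}$, while $s=n^{-1/2}$. So $s^{-1/2}\hat g(x)$ is not bounded in probability.

4\. The condition $A=o(M)$ prevents one innovation from dominating, and it cannot be omitted. Take $g=0$, $\sigma_i\equiv1$, independent standard normal $X_i$, and $V_i=(\varepsilon_1+\varepsilon_{i+1})/\sqrt2$. Then $\hat g(x)=\varepsilon_1/\sqrt2+O_p(s^{1/2})$, and $\varepsilon_1$ need not be normal.

5\. In spatial autoregressive models the absolute row and column sums of $(a_{ik})$ are commonly taken to be bounded. Then $A\le C$ and $\Gamma\le A\sum_kA_k=O(n)$, so C4 holds whatever the signs of the weights, and $\alpha=0$. Whenever $\alpha=0$, the second part of C6 follows from C2, C4 and C5, because the $\rho_{iji'j'}$ are bounded and $\Gamma=o(M^2)$.

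# 6 Appendix: Lemmas for Section 4

**Lemma 1:** *Let Assumptions C2, C5 and C6 hold, and let $\zeta_i$ be a local array. If $r\le4$ and the indices $i_1,\dots,i_r$ take exactly $q$ distinct values, then*

$$E|\zeta_{i_1}\cdots\zeta_{i_r}|\le Ch^{-(r-q)d}. \tag{A.1}$$

*For distinct indices,*

$$|\mathrm{Cov}(\zeta_i,\zeta_j)|\le C\rho_{ij},\qquad |\mathrm{Cov}(\zeta_i\zeta_j,\zeta_{i'}\zeta_{j'})|\le C\rho_{iji'j'}. \tag{A.2}$$

*Moreover $\mathrm{Var}(n^{-1}\sum_i\zeta_i)\to0$.*

**Proof:** For (A.1), bound each of the $r-q$ repeated factors by $Ch^{-d}$. Integrate the remaining $q$ factors against their joint density, which is bounded on $B^q$, using $\int|L_i|\le C$.

Each covariance in (A.2) is the integral of a product of the $L_i$ against the difference of densities that defines the corresponding $\rho$. This gives (A.2).

Consequently $\mathrm{Var}(n^{-1}\sum_i\zeta_i)\le Cs+Cn^{-2}\sum'\rho_{ij}\to0$. $\square$

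**Lemma 2:** *Let $\delta(D)$ be as in Assumption C3. For any square-summable real constants $z_k$ and any $D\ge1$,*

$$\Big|E\exp\Big(\mathrm i\sum_kz_k\varepsilon_k\Big)-\exp\Big(-\frac12\sum_kz_k^2\Big)\Big|\le\delta(D)\sum_kz_k^2+D\sum_k|z_k|^3 .$$

**Proof:** By Taylor's theorem, for real $y$ and $z$,

$$|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le\min(y^2,|y|^3/6),\qquad |e^{-z^2/2}-1+z^2/2|\le\min(z^2/2,z^4/8)\le|z|^3/4 .$$

Take $y=z\varepsilon_k$, and use the bound $y^2$ when $|\varepsilon_k|>D$ and the bound $|y|^3/6$ otherwise. Since $E\varepsilon_k=0$ and $E\varepsilon_k^2=1$,

$$|Ee^{\mathrm iz\varepsilon_k}-e^{-z^2/2}|\le\delta(D)z^2+D|z|^3 .$$

For complex numbers of modulus at most one, $|\prod b_k-\prod c_k|\le\sum|b_k-c_k|$. This proves the lemma for finite sums, and the infinite series is their limit in mean square. $\square$

**Lemma 3:** *Let Assumptions C2-C6 hold, let $\zeta_i$ be a local array, and put $S=M^{-1}\sum_i\zeta_iV_i$. Then*

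$$Ee^{\mathrm iS}-e^{-ES^2/2}\to0 .$$

**Proof:** Write $S=\sum_kZ_k\varepsilon_k$, where $Z_k=M^{-1}\sum_ia_{ik}\zeta_i$, and put

$$T=\sum_kZ_k^2=M^{-2}\sum_{i,j}\gamma_{ij}\zeta_i\zeta_j .$$

By (A.1), (2.2) and (4.1), $ES^2=ET\le CM^{-2}(nh^{-d}+\Gamma)\le C$. Apply Lemma 2 conditionally on $X$, take expectations, and use $|e^{-T/2}-e^{-ET/2}|\le|T-ET|$. For every $D\ge1$ this gives

$$|Ee^{\mathrm iS}-e^{-ES^2/2}|\le C\delta(D)+D\sum_kE|Z_k|^3+(\mathrm{Var}\,T)^{1/2}. \tag{A.3}$$

By C3, it suffices to show that the last two terms tend to zero for fixed $D$.

For the third moments, expand the cube and apply (A.1) to the terms with three, two and one distinct indices. Since $|a_{ik}|\le1$ and $\sum_k\sum_ia_{ik}^2=n$,

$$\begin{aligned}
\sum_kE|Z_k|^3&\le\frac C{M^3}\sum_k\Big\{A_k^3+(h^{-d}A_k+h^{-2d})\sum_ia_{ik}^2\Big\}\\
&\le\frac C{M^3}(A+h^{-d})(\Gamma+nh^{-d}),
\end{aligned} \tag{A.4}$$

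which tends to zero by (4.1).

For the variance, separate the diagonal of $T$:

$$T=\frac sw\cdot\frac1n\sum_ih^d\zeta_i^2+Q,\qquad Q=M^{-2}{\sum_{i,j}}'\gamma_{ij}\zeta_i\zeta_j. \tag{A.5}$$

The array $h^d\zeta_i^2$ is again local and $s\le w$, so the variance of the first term tends to zero by Lemma 1.

Next, $M^4\,\mathrm{Var}\,Q$ is the sum of $\gamma_{ij}\gamma_{i'j'}\mathrm{Cov}(\zeta_i\zeta_j,\zeta_{i'}\zeta_{j'})$ over $i\ne j$ and $i'\ne j'$. Disjoint pairs contribute $o(M^4)$, by (A.2) and C6.

For overlapping pairs, fix $(i,j)$. The pairs $(i',j')$ that share exactly one index with it have $\sum|\gamma_{i'j'}|\le4\Gamma^{1/2}$ by (2.2), and covariances bounded by $Ch^{-d}$ by (A.1). The two pairs that share both indices have $|\gamma_{i'j'}|\le1$, and covariances bounded by $Ch^{-2d}$. Summing over $(i,j)$ with (2.2), we obtain

$$\mathrm{Var}\,Q\le o(1)+\frac{C\,\Gamma}{M^4}\big(h^{-d}\Gamma^{1/2}+h^{-2d}\big), \tag{A.6}$$

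which tends to zero by (4.1). Hence $\mathrm{Var}\,T\to0$. $\square$

# References

Abadir, K.M., Distaso, W., Giraitis, L., Koul, H.L., 2014. Asymptotic normality for weighted sums of linear processes. *Econometric Theory* 30, 252-284.

Billingsley, P., 1995. *Probability and Measure*, third edition. Wiley, New York.

Csörgő, S., Mielniczuk, J., 1999. Random-design regression under long-range dependent errors. *Bernoulli* 5, 209-224.

Csörgő, S., Mielniczuk, J., 2000. The smoothing dichotomy in random-design regression with long-memory errors based on moving averages. *Statistica Sinica* 10, 771-787.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293-325.

Ibragimov, I.A., 1962. Some limit theorems for stationary processes. *Theory of Probability and Its Applications* 7, 349-382.

Kulik, R., Lorek, P., 2011. Some results on random design regression with long memory errors and predictors. arXiv:1102.4372.

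Lee, J., Robinson, P.M., 2016. Series estimation under cross-sectional dependence. *Journal of Econometrics* 190, 1-17.

Mallik, A., Woodroofe, M., 2010. A central limit theorem for linear random fields. arXiv:1007.1490.

Mielniczuk, J., Wu, W.B., 2004. On random-design model with dependent errors. *Statistica Sinica* 14, 1105-1126.

Parzen, E., 1962. On estimation of a probability density function and mode. *Annals of Mathematical Statistics* 33, 1065-1076.

Peligrad, M., Utev, S., 1997. Central limit theorem for linear processes. *Annals of Probability* 25, 443-456.

Robinson, P.M., 2011. Asymptotic theory for nonparametric regression with spatial data. *Journal of Econometrics* 165, 5-19. Working paper version: cemmap CWP11/11.
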